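# Persistence Exponents and an Order Barrier for Extrapolation in Constant-Stepsize Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When optimal actions are tied, Q-learning with constant stepsize $\alpha$ can have a stationary bias of order $\sqrt\alpha$. Zhang, Huo, Chen and Xie showed that Richardson–Romberg extrapolation lowers this bias to $O(\alpha^{3/4})$. We show that the best exponent over all finite Markov decision processes is 1. The obstruction is a bias term whose order is set by a persistence exponent of a Gaussian process. With seven states, two actions and discount factor $2/3$, the bias can equal $B_1\alpha^{1/2}+(B_2+o(1))\alpha^{13/12}$ with $B_1,B_2>0$. Varying the discount factor produces every exponent in $(1,13/12]$. For every discount factor and every $\eta>0$, we construct a single instance on which no Richardson–Romberg scheme has bias $O(\alpha^{1+\eta})$, even if it has arbitrarily many levels and is tuned to the instance. Two levels always give $O(\alpha\log(1/\alpha))$.

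## 1. Introduction

Q-learning estimates the optimal action-value function $q^*$ of a Markov decision process (MDP) from samples. With a constant stepsize, it is the contractive stochastic approximation (SA) recursion
$$q_{t+1}=q_t+\alpha\big(\widetilde{\mathcal T}_t(q_t)-q_t\big),\tag{1}$$
where the $\widetilde{\mathcal T}_t$ are i.i.d. empirical Bellman operators. The iterates converge in law to a random vector $q^{(\alpha)}$. Averaging removes their fluctuations but leaves the bias $\mathbb E q^{(\alpha)}-q^*$.

Richardson–Romberg (RR) extrapolation reduces the bias by combining runs with different stepsizes. For linear SA the bias is a power series in $\alpha$, so enough runs give any prescribed order (Huo et al. 2023). For Q-learning, whose operator is nonsmooth, Zhang et al. (2024, Theorem 4) proved that
$$\mathbb E q^{(\alpha)}=q^*+\sqrt\alpha\,\mathbb E[Y]+O(\alpha^{3/4})\tag{2}$$
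on every finite MDP, where $Y$ is the limit in law of $(q^{(\alpha)}-q^*)/\sqrt\alpha$. Two runs therefore give order $3/4$. Their experiments also use three runs, to cancel both $\sqrt\alpha$ and $\alpha$. Zhang and Xie (2026) extend the leading term to Markovian data, through a Gaussian replacement step of the same accuracy as (2).

Because the Bellman operator is piecewise linear, one might expect (2) to continue in powers of $\sqrt\alpha$, with each further run gaining half an order. We show that this fails.

**Our Contributions:** We first construct finite MDPs with bounded rewards on which a coordinate of the bias of synchronous Q-learning equals
$$B_1\sqrt\alpha+(B_2+o(1))\,\alpha^{1+\kappa/2}\log^{-m\kappa}(1/\alpha),\qquad B_1,B_2>0.\tag{3}$$
Here $m\in\{0,1\}$ is a design parameter and $\kappa>0$ is a persistence exponent. For every discount factor, $\kappa$ can be made arbitrarily small.

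We next deduce an order barrier. When $m=1$, the fractional power of the logarithm prevents every RR scheme from cancelling the second term, even when $\kappa$ is known. The barrier extends to smooth nonlinear rules such as Aitken's, and to two broad classes of schemes whose weights depend on $\alpha$.

Finally, we improve the remainder in (2) to $O(\alpha\log(1/\alpha))$ for bounded data. This is a short application of strong approximation, and it places the barrier exactly at order 1.

### 1.1. Challenges of Applying Existing Techniques

Bias expansions for smooth SA start from a Taylor expansion, which is unavailable at a tie. The prelimit coupling of Zhang et al. (2024) avoids this by passing to additive Gaussian noise. That step discards the multiplicative noise, which is what produces the second term in (3). Moreover, the term comes from an event whose probability vanishes with $\alpha$, so weak convergence cannot detect it.

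### 1.2. Persistence Technique

**Step 1: An almost ordered tie.** We tie two actions that lead to nested menus of equally good arms. The larger menu always has at least as large an estimated value. The gap between the two actions is thus approximately proportional to $\sqrt\alpha X+\alpha\cdot(\text{centered noise})$, with $X\ge0$.

**Step 2: Rare reversals.** The order of the two actions reverses when $X$ is of order $\sqrt\alpha$. Now $X$ is an exponentially weighted average of the past lead of the extra arm. A reversal therefore essentially requires that this arm has not led for $\frac12\log(1/\alpha)$ units of diffusion time, which has probability of order $\alpha^{\kappa/2}$. Each reversal adds order $\alpha$ to the maximum.

**Step 3: A fractional logarithm.** One extra state on each route changes the weight from $e^{-s}$ to $se^{-s}$. This lengthens the required time by about $\log\log(1/\alpha)$ and creates the factor $\log^{-\kappa}(1/\alpha)$.

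### 1.3. Notations

We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $x^+=\max(x,0)$. The relation $f\sim g$ means $f/g\to1$. The variable $N$ is standard normal, with distribution function $\Phi$, and is independent of everything else. Positive constants $c,C$ may change from line to line and may depend on the MDP, but not on stepsizes.

**Paper organization.** Section 2 presents the MDPs and their bias. Section 3 states the barriers, and Section 4 outlines the main proof. Related work and complete proofs are in the e-companion.

## 2. Q-Learning with Tied Actions

### 2.1. Model Setup

Fix a discount factor $\gamma\in(0,1)$ and put $\lambda=1-\gamma$. In *synchronous* Q-learning,
$$\widetilde{\mathcal T}_t(q)(s,a)=r_t(s,a)+\gamma\max_{a'}q(s'_t(s,a),a'),$$
where all rewards and next states are sampled independently. For $\alpha\in(0,1]$, every update contracts $|\cdot|$ by the factor $1-\alpha\lambda$. With bounded rewards, the stationary law is therefore unique, and its mean is continuous in $\alpha$.

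For $n\ge2$ and $m\in\{0,1\}$, the MDP $\mathcal M_{n,m}$ has the following $n+2m+5$ states.

| State | Actions and transitions |
|---|---|
| root $\mathsf o$ | one action, to $\mathsf f$ |
| fork $\mathsf f$ | action 1 leads to $\mathsf y$ or $\partial$, and action 2 to $\mathsf y'$ or $\partial$, with equal probabilities |
| corridors $\mathsf y,\mathsf y'$ | if $m=1$, one action each, to $\mathsf x$ and $\mathsf x'$ respectively; if $m=0$, set $\mathsf y=\mathsf x$, $\mathsf y'=\mathsf x'$ |
| full menu $\mathsf x$ | action $i$ leads to $\mathsf u_i$, for $i\le n$ |
| short menu $\mathsf x'$ | action $i$ leads to $\mathsf u_i$, for $i\le n-1$ |
| arms $\mathsf u_1,\dots,\mathsf u_n$ | one action, a self-loop with reward $\pm1$ equally likely |
| sink $\partial$ | one action, a self-loop |

All other rewards are zero, so $q^*=0$ on all listed actions. We omit the action argument at states with one action.

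For a common action set of size $n$, add actions that lead to $\partial$ with reward $-2/\lambda$. In stationarity the listed actions have values in $[-1/\lambda,1/\lambda]$. The added actions thus never attain a maximum, and we ignore them.

### 2.2. Persistence Exponents

Let $W^1,\dots,W^n$ be independent standard Brownian motions. Define
$$g(u)=\frac{e^{-\lambda u}-e^{-u}}{\gamma},\qquad Z^i(s)=\int_s^\infty g(u-s)\,dW^i(u),\qquad \Delta=Z^n-\max_{i<n}Z^i.$$
Up to scaling, $Z^i(s)$ describes the menu's estimate of arm $i$ at $s/\alpha$ iterations in the past. Let $\tau=\inf\{s\ge0:\Delta(s)>0\}$.

**Proposition 1 (Persistence Exponents).** *The limit $\kappa_n(\gamma)=-\lim_{t\to\infty}t^{-1}\log\mathbb P(\tau\ge t)$ exists and lies in $(0,1/2]$. Moreover:*

1. *For each $\gamma$, $\kappa_n(\gamma)\to0$ as $n\to\infty$.*
2. *The function $\kappa_2$ is continuous, with $\kappa_2(2/3)=1/6$ and $\kappa_2(\gamma)\le1-\gamma$.*

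The value $1/6$ comes from the classical exponent $1/4$ of integrated Brownian motion.

### 2.3. Bias Characterization

Define $\varrho(\alpha)=\mathbb E q^{(\alpha)}(\mathsf o)-\gamma\,\mathbb E q^{(\alpha)}(\mathsf f,1)$.

**Theorem 1 (Bias Characterization).** *Let $\kappa=\kappa_n(\gamma)$. For synchronous Q-learning on $\mathcal M_{n,m}$, there are $B_1,B_2>0$ such that, as $\alpha\to0$,*
$$\gamma\,\mathbb E q^{(\alpha)}(\mathsf f,1)=B_1\sqrt\alpha+O(\alpha^{3/2}),\qquad \varrho(\alpha)\sim B_2\,\alpha^{1+\kappa/2}\log^{-m\kappa}(1/\alpha).$$
*Consequently, the bias at $\mathsf o$ is given by (3).*

Combining this with Proposition 1(2) gives an explicit example.

**Corollary 1.** *On the seven-state, two-action MDP $\mathcal M_{2,0}$ with $\gamma=2/3$,*
$$\mathbb E q^{(\alpha)}(\mathsf o)-q^*(\mathsf o)=B_1\alpha^{1/2}+(B_2+o(1))\,\alpha^{13/12}.$$
*As $\gamma$ ranges over $[2/3,1)$, the second exponent takes every value in $(1,13/12]$.*

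Hence no countable list of powers covers the bias expansions of all MDPs. The next result shows that no such exponent can fall strictly between $1/2$ and 1.

**Proposition 2 (Upper Bound).** *In the Q-learning model of Zhang et al. (2024, Section 3) with bounded i.i.d. data, which includes synchronous and asynchronous sampling,*
$$\mathbb E q^{(\alpha)}=q^*+\sqrt\alpha\,\mathbb E[Y]+O(\alpha\log(1/\alpha)).$$
*Hence $\big(\sqrt2\,\mathbb E q^{(\alpha)}-\mathbb E q^{(2\alpha)}\big)/(\sqrt2-1)=q^*+O(\alpha\log(1/\alpha))$.*

## 3. Limits of Richardson–Romberg Extrapolation

We give each scheme the exact stationary means, which are the limits of the tail averages. The lower bounds therefore persist with unlimited data.

### 3.1. Fixed Rules

A *regular rule with $J$ levels* consists of multipliers $1\le c_1<\dots<c_J$ and a real function $\mathcal R$ of $J$ variables with two properties:

- It is equivariant: $\mathcal R(a\mathbf 1+tx)=a+t\mathcal R(x)$ for $a\in\mathbb R$ and $t>0$.
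- It is $C^2$ near $x^0=(\sqrt{c_1},\dots,\sqrt{c_J})$.

Every RR scheme $\mathcal R(x)=\sum_jw_jx_j$ with $\sum_jw_j=1$ is regular. So is Aitken's rule $x_1-(x_2-x_1)^2/(x_3-2x_2+x_1)$ with multipliers $1,2,4$.

**Theorem 2 (Order Barrier).** *Let $\beta=1+\kappa_n(\gamma)/2$. For synchronous Q-learning on $\mathcal M_{n,1}$, every regular rule with $J$ levels satisfies*
$$\limsup_{\alpha\to0}\frac{\big|\mathcal R\big(\mathbb E q^{(c_1\alpha)}(\mathsf o),\dots,\mathbb E q^{(c_J\alpha)}(\mathsf o)\big)-q^*(\mathsf o)\big|}{\alpha^{\beta}\log^{-J}(1/\alpha)}=\infty.$$
*In particular, for every $\gamma\in(0,1)$ and $\eta>0$, there is one finite MDP on which no regular rule has bias $O(\alpha^{1+\eta})$.*

The rule is chosen after the MDP. Two levels already give bias $o(\alpha^\beta)$ at $\mathsf o$, and further levels can gain only logarithmic factors.

### 3.2. Stepsize-Dependent Weights

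The next result lets both the weights and the stepsize ratios vary with $\alpha$.

**Theorem 3 (Varying Schemes).** *Fix $\gamma\in(0,1)$, $\eta>0$, $K>1$ and an integer $J\ge1$. There are a finite MDP and $c,\alpha_0>0$ such that synchronous Q-learning satisfies*
$$\Big|\sum_jw_j\,\mathbb E q^{(\alpha_j)}-q^*\Big|\ge c\,\alpha^{1+\eta}$$
*for all finite lists $\alpha=\alpha_1<\alpha_2<\dots\le\alpha_0$ and real weights with $\sum_jw_j=1$, in each of two cases:*

1. *There are $J$ stepsizes, and $\alpha_{j+1}/\alpha_j\ge1+1/K$ for all $j$. The weights are unrestricted.*
2. *All stepsizes lie in $[\alpha,K\alpha]$, and $\sum_j|w_j|\le K$. The number of stepsizes is unrestricted.*

As an application, take $k$ iterations and $\alpha=k^{-a}$. Equation (2) makes the extrapolated stationary bias $o(k^{-1/2})$ on every MDP when $a>2/3$. Proposition 2 lowers this threshold to $1/2$. For $a<1/2$, the conclusion fails on some MDP for every scheme covered by Theorem 3.

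## 4. Proof Outline

Let $(\mathsf Kf)(s)=\int_0^\infty e^{-u}f(s+u)\,du$. Set
$$M=\max_{i\le n}Z^i,\qquad M'=\max_{i<n}Z^i,\qquad A=\mathsf K^mM,\qquad A'=\mathsf K^mM'.$$
With $k(s)=s^me^{-s}$, define
$$X=\int_0^\infty k(s)\Delta(s)^+ds,\qquad S=\Big(\int_0^\infty e^{-2s}\big(A(s)^2+A'(s)^2\big)ds\Big)^{1/2},$$
and let $F(\varepsilon)=\mathbb E(\varepsilon SN-X)^+$. Here $X$ is the limiting gap at the fork, and $S$ is the conditional standard deviation of the fork's transition noise.

**Proposition 3 (Reduction).** *The first formula of Theorem 1 holds, and*
$$\varrho(\alpha)=\tfrac12\gamma^{m+3}\sqrt\alpha\,F(\sqrt\alpha)+O(\alpha^{7/5}).$$

**Proposition 4 (Lower Tail).** *There is $C_F\in(0,\infty)$ with $F(\varepsilon)\sim C_F\,\varepsilon^{1+\kappa}\log^{-m\kappa}(1/\varepsilon)$ as $\varepsilon\to0$.*

These two propositions prove Theorem 1, because $1+\kappa/2\le5/4<7/5$.

Strong approximation alone is too coarse for Proposition 3, since its error exceeds the level $\sqrt\alpha$ at which $X$ must be resolved. We absorb that error in a deterministic shift of $Z^n$ and remove the shift by a change of measure.

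For Proposition 4, we control the Laplace transform of $X$ by a product of operators. Their distances to the operator killed at $\tau$ are summable, so its leading eigenvalue determines the decay.

For Theorem 2, we take a Laplace transform in the variable $\log(1/\alpha)$. Extrapolation multiplies this transform by an entire function, which cannot remove a singularity of fractional order.

## 5. Conclusion

Over finite MDPs with bounded data, the exponent $3/4$ in (2) improves to 1, up to a logarithm. No RR scheme goes further, for any discount factor. Three questions are left open.

- In our MDPs the noise covariance at $q^*$ is singular, which (2) permits. We make no claim of a barrier when it is positive definite.
- We do not claim that the logarithm in Proposition 2 is necessary.
- The barriers do not cover nonlinear rules that are singular at $x^0$. Nor do they cover a growing number of levels combined with unbounded weights or stepsize ratios.

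# E-Companion

## EC.1. Additional Related Work

**Results on SA and Q-learning.** Bias expansions with a leading term linear in $\alpha$ are known for smooth SGD (Dieuleveut et al. 2020) and for Q-learning with a unique optimal policy (Zhang and Xie 2024). Zhang and Xie (2026) obtain the optimal $O(\sqrt\alpha)$ Wasserstein rate when the mean operator has a local linearization. Wang (2026) derives an Edgeworth expansion for Q-learning with diminishing stepsizes and no ties.

Noninteger bias exponents appear in the two-timescale analysis of Madhusudanarao and Singh (2026). There they come from the chosen relation between the two stepsizes, and matched weights cancel them. Hairer et al. (2015) show, by a different mechanism, that degenerate noise can destroy convergence rates of Euler schemes. Our menus use the familiar maximization bias (van Hasselt 2010).

**Persistence.** Aurzada and Simon (2015) survey the subject. The description of persistence exponents through leading eigenvalues is standard; see Aurzada et al. (2021). Cameron–Martin shifts are used to move persistence barriers in Aurzada and Dereich (2013). Adding competitors to make an exponent small is the idea of the laggard problem of ben-Avraham et al. (2003).

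## EC.2. Technical Lemmas

We use the following published results.

**(T1) Strong approximation** (Komlós et al. 1976, Zaitsev 1998). Bounded centered i.i.d. vectors $w_t$ can be coupled with i.i.d. centered Gaussians $w'_t$ of the same covariance so that $\|\sum_{t<l}(w_t-w_t')\|_p\le C_p\log(L+2)$ for all $l\le L$ and $p<\infty$. In dimension one, a single coupling works for all $L$.

**(T2) Berry–Esseen bounds** (Chen et al. 2011). Let $G$ be the distribution function of $\sum_lb_l\xi_l$, where the $\xi_l$ are independent symmetric signs and $\sum_lb_l^2=1$. Then $\sup|G-\Phi|+\int|G-\Phi|\le C\max_l|b_l|$.

**(T3) Hypercontractivity** (Nelson 1973). If $(V,V')$ is jointly Gaussian with canonical correlations at most $r$, then $\mathbb E|f(V)h(V')|\le\|f(V)\|_{1+r}\|h(V')\|_{1+r}$.

**(T4) Jentzsch's theorem** (Schaefer 1974, Chapter V). A Hilbert–Schmidt operator with an a.e. positive kernel has a positive, algebraically simple eigenvalue that strictly dominates the rest of its spectrum in modulus. The corresponding right and left eigenfunctions are a.e. positive.

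**(T5) Gaussian comparisons.** For centered Gaussian processes of unit variance, increasing the correlations increases the probability of staying below zero (Slepian 1962). Increasing events of a Gaussian family with nonnegative covariances are nonnegatively correlated (Pitt 1982).

Put $\phi(s)=1/(1+s)$, and let $\mathbf e_n$ be the $n$-th coordinate vector.

**Lemma EC.1.** *For any functional $\Xi$ and $|\delta|\le1$,*
$$|\mathbb E\,\Xi(Z+\delta\phi\,\mathbf e_n)-\mathbb E\,\Xi(Z)|\le C|\delta|\,\|\Xi(Z)\|_2.$$

*Proof.* The function $\omega=\phi''-(1+\lambda)\phi'+\lambda\phi$ is square integrable. We have $g''+(1+\lambda)g'+\lambda g=0$, $g(0)=0$ and $g'(0)=1$. Integration by parts then gives $\int_s^\infty g(u-s)\omega(u)du=\phi(s)$.

The shift is thus produced by adding the drift $\delta\omega$ to $W^n$. Its Cameron–Martin density $\mathcal E$ satisfies $\|\mathcal E-1\|_2^2=\exp(\delta^2\int\omega^2)-1$. Apply Cauchy–Schwarz. ∎

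A real stationary Gaussian process is reversible. Hence each $Z^i$ has the law of the stationary solution of
$$d\dot Z=-\big((1+\lambda)\dot Z+\lambda Z\big)ds+d\widetilde W.$$
So $\zeta=(Z,\dot Z)$ is a stationary Markov process, with a nondegenerate Gaussian marginal $\pi$.

The map from the initial state and driving path to $Z|_{[0,1]}$ is continuous and onto $C^1$. Thus $Z|_{[0,1]}$ has full support in $C^1$, and $(\zeta(0),\zeta(1))$ is nondegenerate. Gaussian conditioning on this pair acts by a continuous affine projection. Each bridge therefore has full support among the $C^1$ paths with its endpoint data.

For $t>0$, and for a functional $\Xi$ of $Z|_{[0,1]}$, define operators on $L^2(\pi)$ by
$$Q_tf(z)=\mathbb E_z[f(\zeta(t));\tau\ge t],\qquad Q[\Xi]f(z)=\mathbb E_z[\Xi f(\zeta(1))].$$
We write $\langle\cdot,\cdot\rangle$ for the inner product and $\|\cdot\|$ for the operator norm. Let $\Omega=\{y\in\mathbb R^n:y_n<\max_{i<n}y_i\}\times\mathbb R^n$.

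**Lemma EC.2.**

1. *There are $\kappa\in(0,\infty)$ and $\varphi,\varphi^*\in L^2(\pi)$, positive a.e. on $\Omega$ and zero elsewhere, such that $e^{\kappa t}Q_t\to\varphi\langle\varphi^*,\cdot\rangle$ in operator norm.*
2. *There is $p_0<\infty$ such that $\|Q[\Xi]\|\le\|\Xi\|_{p_0}$.*
3. *If $v\ge v_0>0$ on $[0,1]$, then $\|Q[\exp(-\int_0^1v\Delta^+)]-Q_1\|\le Cv_0^{-c}$.*

*Proof.* (1) The canonical correlations $r_i$ of $(\zeta(0),\zeta(1))$ are below 1. The density of this pair relative to $\pi\otimes\pi$ has squared $L^2$ norm $\prod_i(1-r_i^2)^{-1}$. It dominates the kernel of $Q_1$, so $Q_1$ is Hilbert–Schmidt.

The kernel vanishes a.e. outside $\Omega\times\Omega$. The set $\{y:y_n<\max_{i<n}y_i\}$ is a union of open half-spaces with a common point, so it is connected. Any two states in $\Omega$ are therefore the endpoint data of a smooth path inside this set. By the support of the bridges, the kernel is positive on $\Omega\times\Omega$.

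Now (T4) gives the convergence along integers, with leading eigenvalue $e^{-\kappa}$. Since $Q_t$ commutes with $Q_1$, we have $Q_t\varphi=h(t)\varphi$ for a bounded multiplicative function $h$. Hence $h(t)=e^{-\kappa t}$, and the convergence holds for real $t$. Finally,
$$e^{-\kappa}\langle1,\varphi\rangle\le\mathbb E[\varphi(\zeta(1));\zeta(0)\in\Omega]<\langle1,\varphi\rangle,$$
so $\kappa>0$.

(2) Let $p=2/(1+\max_ir_i)>1$. Applying (T3) to $|f|^p$ and $|h|^p$ gives $\|f(\zeta(0))h(\zeta(1))\|_p\le\|f\|_{L^2(\pi)}\|h\|_{L^2(\pi)}$. Take $p_0$ conjugate to $p$ and use Hölder's inequality.

(3) Let $\Delta^*=\max_{[0,1]}\Delta$. The difference of the two operators is $Q[\Xi]$ with
$$0\le\Xi\le\exp\Big(-v_0\int_0^1\Delta^+\Big)\mathbf 1\{\Delta^*>0\}.$$
Let $0<x\le1/2$. Since $\phi\ge1/2$ on $[0,1]$, Lemma EC.1 gives
$$\mathbb P(\Delta^*\le x)\le\mathbb P\Big(\max_{[0,1]}(\Delta-2x\phi)\le0\Big)\le\mathbb P(\Delta^*\le0)+Cx.$$
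The Lipschitz constant of $\Delta$ on $[0,1]$ is integrable, so it exceeds $1/x$ with probability at most $Cx$. If it is at most $1/x$ and $\Delta^*>x$, then $\int_0^1\Delta^+\ge x^3/2$. Hence
$$\mathbb E\,\Xi^{p_0}\le\mathbb E\,\Xi\le Cx+e^{-v_0x^3/2}.$$
For $v_0\ge16$, take $x=v_0^{-1/4}$ and use part (2). For smaller $v_0$, use $\|Q[\Xi]\|\le1$. ∎

## EC.3. Proof of Proposition 1

We have $\mathbb P(\tau\ge t)=\langle1,Q_t1\rangle$. By Lemma EC.2, the limit $\kappa_n$ exists and equals the positive number $\kappa$ of that lemma. Adding arms enlarges the event $\{\tau\ge t\}$, so $\kappa_n\le\kappa_2$.

**Many arms.** The family $(Z^1,\dots,Z^{n-1},-Z^n)$ has nonnegative covariances, and the events $\{\Delta\le0\text{ on }[j,j+1]\}$ are increasing in it. By (T5), $\mathbb P(\tau\ge j)\ge\mathbb P(\tau\ge1)^j$. Thus
$$e^{-\kappa_n}\ge\mathbb P\Big(\max_{[0,1]}Z^n\le\max_{i<n}\min_{[0,1]}Z^i\Big).$$
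The right side tends to 1, because the i.i.d. variables $\min_{[0,1]}Z^i$ are unbounded above.

**Two arms.** For $0<a<b$ and independent unit exponentials $E_1,E_2$, define
$$R_{a,b}(t)=\frac{be^{-a|t|}-ae^{-b|t|}}{b-a}=\mathbb P(E_1/a+E_2/b>|t|).$$
Let $\vartheta(a,b)$ be the persistence exponent of the stationary Gaussian process with this correlation function. For $n=2$, the process $\Delta$ has correlation $R_{\lambda,1}$, so $\kappa_2(\gamma)=\vartheta(\lambda,1)$.

By a time change, $\vartheta$ is homogeneous of degree one. By (T5), it is nondecreasing in both arguments. For $\lambda<\lambda'<1$ this gives
$$\vartheta(\lambda,1)\le\vartheta(\lambda',1)\le(\lambda'/\lambda)\,\vartheta(\lambda,1),$$
which proves continuity.

Let $W$ be a Brownian motion. The process $e^{-\lambda t}W(e^{2\lambda t})$ has correlation $e^{-\lambda|t|}\le R_{\lambda,1}(t)$. Its exponent is $\lambda$, since $\mathbb P(W\le0\text{ on }[1,T])=\pi^{-1}\arcsin T^{-1/2}$. Hence $\kappa_2\le\lambda$.

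Let $I(t)=\int_0^tW$. The probability $p_T=\mathbb P(I\le1\text{ on }[0,T])$ is of exact order $T^{-1/4}$ (Sinai 1992; see Aurzada and Simon 2015). By the Markov property and (T5),
$$\mathbb P(I(1)\le-1,W(1)\le0)\,p_T\le\mathbb P(I\le0\text{ on }[1,T])\le p_T/p_1.$$
The process $e^{-3t/2}I(e^t)$ has correlation $R_{1/2,3/2}$, so $\vartheta(1/2,3/2)=1/4$. Therefore $\kappa_2(2/3)=\vartheta(1/3,1)=1/6$. Also $\kappa_2(\gamma)\le\vartheta(1,3)=1/2$ for all $\gamma$. ∎

## EC.4. Proof of Proposition 3

### EC.4.1. The Stationary Solution

We solve (1) successively at the arms, menus, corridors and fork, indexing time backward. Put
$$g_l=\frac{(1-\alpha\lambda)^l-(1-\alpha)^l}{\gamma},\qquad z^i_j=\sqrt\alpha\sum_{l\ge0}g_l\,\xi^i_{j+l},\qquad (K_\alpha f)_j=\alpha\sum_{l\ge0}(1-\alpha)^lf_{j+l},$$
where the $\xi^i_l$ are the rewards of arm $i$. Convolving the two geometric kernels shows that each menu containing arm $i$ assigns it the value $\gamma\sqrt\alpha z^i$.

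Let $a=K_\alpha^m\max_{i\le n}z^i$ and $a'=K_\alpha^m\max_{i<n}z^i$. All routes from the fork to an arm have equal length, so the one-step delays only relabel the rewards. The stationary fork values are thus
$$q(\mathsf f,1)=\tfrac12\gamma^{m+2}\sqrt\alpha\,\big(K_\alpha((1+\chi)a)\big)_0,\qquad q(\mathsf f,2)=\tfrac12\gamma^{m+2}\sqrt\alpha\,\big(K_\alpha((1+\chi')a')\big)_0.$$
Here $\chi_l,\chi'_l$ are independent symmetric signs, independent of the rewards, that record the fork's transitions.

Stationarity at the root gives $\mathbb Eq(\mathsf o)=\gamma\,\mathbb E\max(q(\mathsf f,1),q(\mathsf f,2))$. Therefore
$$\varrho(\alpha)=\tfrac12\gamma^{m+3}\sqrt\alpha\;\mathbb E(\hat R-\hat X)^+,\tag{EC.1}$$
where
$$\hat R=\big(K_\alpha(\chi'a'-\chi a)\big)_0,\qquad \hat X=\Big(K_\alpha^{m+1}\big(z^n-\max_{i<n}z^i\big)^+\Big)_0.$$
By Khintchine's inequality, $z^i_j$, $a_j$ and $a'_j$ are bounded in every $L^p$, uniformly in $\alpha$ and $j$. We also record the elementary bounds
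$$|g_l-g_{l-1}|\le C\alpha e^{-\lambda\alpha l},\qquad|g_{\lfloor u/\alpha\rfloor}-g(u)|\le C\alpha(1+u)e^{-\lambda u}.\tag{EC.2}$$

### EC.4.2. The Leading Term

We have $\gamma\,\mathbb Eq(\mathsf f,1)=\frac12\gamma^{m+3}\sqrt\alpha\,\mathbb E\max_iz^i_0$. By (EC.2), $z_0^i$ has standard deviation $\sigma_\alpha=\sigma+O(\alpha)$, where $\sigma^2=\int g^2$.

Let $G$ be the distribution function of $z^i_0/\sigma_\alpha$. Let $\mu_n>0$ be the expected maximum of $n$ independent standard normals. By Taylor's formula and (T2),
$$\sigma_\alpha^{-1}\mathbb E\max_iz_0^i-\mu_n=\int(\Phi^n-G^n)=\int n\Phi^{n-1}(\Phi-G)+O(\alpha).$$
The last integral equals $\mathbb Eh(z^1_0/\sigma_\alpha)-\mathbb Eh(N)$, where $h'=n\Phi^{n-1}$. The fourth derivative of $h$ is bounded, and symmetric signs match the first three moments of $N$. Lindeberg replacement thus bounds the integral in absolute value by $C\alpha^2\sum_lg_l^4=O(\alpha)$.

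This proves the first formula, with $B_1=\frac12\gamma^{m+3}\sigma\mu_n$.

### EC.4.3. The Reversal Term

By (EC.1), it remains to show that $\mathbb E(\hat R-\hat X)^+=F(\sqrt\alpha)+O(\alpha^{9/10})$.

**Transition noise.** Given the rewards, $\hat R$ is a weighted sum of independent signs with variance $\alpha\hat S^2$, where
$$\hat S^2=\alpha\sum_l(1-\alpha)^{2l}(a_l^2+a_l'^2).$$
Apply (T2) conditionally, and bound the largest coefficient by the $\ell^{10}$ norm of the coefficients:
$$\big|\mathbb E(\hat R-\hat X)^+-\mathbb E(\sqrt\alpha\hat SN-\hat X)^+\big|\le C\alpha\Big(\sum_l(1-\alpha)^{10l}\Big)^{1/10}\le C\alpha^{9/10}.\tag{EC.3}$$

**Reward noise.** Use (T1) to couple the partial sums of $\xi^i$ with $\alpha^{-1/2}W^i(\alpha\,\cdot)$. Let $D(s)=|z_{\lfloor s/\alpha\rfloor}-Z(s)|$.

By summation by parts and the first bound in (EC.2), replacing the signs in $z_j^i$ by the Gaussian increments has $L^p$ cost at most
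$$C_p\sqrt\alpha\sum_l\alpha e^{-\lambda\alpha l}\log(j+l+2).$$
By the second bound in (EC.2), and since $\dot Z$ is bounded in $L^p$, the resulting Gaussian sum is within $O(\alpha)$ of $Z^i(s)$ in $L^p$ when $j=\lfloor s/\alpha\rfloor$. Thus
$$\|D(s)\|_p\le C_p\sqrt\alpha\,\log\frac{2+s}{\alpha}.\tag{EC.4}$$

View sequences as step functions of mesh $\alpha$. The kernels of $K_\alpha$ and $\mathsf K$ then differ by $O(\alpha)$ in $L^1$, uniformly in the evaluation point. Replacing $K_\alpha$ by $\mathsf K$ in $a$, $a'$ and $\hat X$ therefore costs $O(\alpha)$ in $L^2$. The same holds for replacing the weight $(1-\alpha)^{\lfloor s/\alpha\rfloor}$ by $e^{-s}$ in $\hat S$.

Set $\delta=\alpha^{2/5}$. The triangle inequality in $L^2(ds)$ and (EC.4) give $\|\hat S-S\|_2\le C\delta$.

**Absorbing the coupling error.** Let $X_\pm,S_\pm$ be the functionals $X,S$ evaluated at $Z\pm\delta\phi\,\mathbf e_n$. Then $|S_\pm-S|\le\delta$. By (EC.4),
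$$\mathbb E\big(2D(s)-\delta\phi(s)\big)^+\le\frac{\mathbb E(2D(s))^{10}}{(\delta\phi(s))^9}\le C\alpha(1+s)^{10}.$$
The discrete lead $z^n-\max_{i<n}z^i$ differs from $\Delta$ by at most $2D$. Integrating against $k$, we obtain
$$X_--\Gamma\le\hat X\le X_++\Gamma$$
for some $\Gamma\ge0$ with $\mathbb E\Gamma\le C\alpha$. So $\mathbb E(\sqrt\alpha\hat SN-\hat X)^+$ lies between the two numbers $\mathbb E(\sqrt\alpha S_\pm N-X_\pm)^+$, up to $O(\sqrt\alpha\,\delta)$.

Since $X\ge0$, we have $\|(\sqrt\alpha SN-X)^+\|_2\le C\sqrt\alpha$. By Lemma EC.1, both numbers equal $F(\sqrt\alpha)+O(\sqrt\alpha\,\delta)$. As $\sqrt\alpha\,\delta=\alpha^{9/10}$, this and (EC.3) complete the proof. ∎

## EC.5. Proof of Proposition 4

For $\varepsilon\le k(2)$, let $T\ge2$ solve $k(T)=\varepsilon$, and put $\ell(\varepsilon)=e^{-\kappa T}$. Extend $\ell$ as a constant to larger $\varepsilon$. Then
$$\ell(\varepsilon)\sim\varepsilon^\kappa\log^{-m\kappa}(1/\varepsilon).$$
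Define the finite measure $\tilde{\mathbb P}_\varepsilon=\ell(\varepsilon)^{-1}e^{-X/\varepsilon}\,\mathbb P$, with integral $\tilde{\mathbb E}_\varepsilon$.

**Lemma EC.3.**

1. *For each $p\ge0$, $\sup_{\varepsilon>0,\,s\ge0}\tilde{\mathbb E}_\varepsilon(1+|Z(s)|)^p<\infty$.*
2. *There is $\theta\in(0,\infty)$ such that, for every $a\ge1$ and every bounded functional $\Xi$ of $Z|_{[0,a]}$,*
$$\lim_{\varepsilon\to0}\tilde{\mathbb E}_\varepsilon\Xi=\theta e^{\kappa a}\,\mathbb E[\Xi\,\varphi(\zeta(a));\tau\ge a].$$

*Proof.* Part (1) is immediate for $\varepsilon>k(2)$, so assume $\varepsilon\le k(2)$. Let $L=\lfloor T\rfloor$. For $0\le j<L$, define
$$v_j(u)=\frac{k(j+u)}{k(T)},\qquad U_j=Q\Big[\exp\Big(-\int_0^1v_j\Delta^+\Big)\Big],\qquad d_j=\|U_j-Q_1\|.$$
For $j\ge1$ we have $T/j\le1+T-j$, so $v_j\ge e^{T-j-1}/(1+T-j)$ on $[0,1]$. Lemma EC.2(3) gives $d_j\le Ce^{-c(T-j)}$. By Lemma EC.2(2) and dominated convergence, $d_0\le1$ and $d_0\to0$ as $T\to\infty$.

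By Lemma EC.2(1), $\|Q_1^j\|\le C_0e^{-\kappa j}$ for all $j\ge0$. Writing $U_l=Q_1+(U_l-Q_1)$ and expanding, we get for $0\le i\le j\le L$
$$\|U_i\cdots U_{j-1}\|\le C_0e^{-\kappa(j-i)}\prod_l(1+C_0e^\kappa d_l)\le Ce^{-\kappa(j-i)}.\tag{EC.5}$$

(1) Discard the part of $X$ beyond time $L$. If $s\in[j,j+1)$ with $j<L$, the Markov property bounds $\mathbb E[(1+|Z(s)|)^pe^{-X/\varepsilon}]$ by
$$\big\langle1,\;U_0\cdots U_{j-1}\,Q[(1+|Z(s-j)|)^p]\,U_{j+1}\cdots U_{L-1}1\big\rangle.$$
If $s\ge L$, the bound is $\langle1,U_0\cdots U_{L-1}h\rangle$. Here $h(z)=\mathbb E_z(1+|Z(s-L)|)^p$ is bounded in $L^2(\pi)$ by stationarity. Both expressions are at most $Ce^{-\kappa T}$, by (EC.5) and Lemma EC.2(2).

(2) Fix $b\ge1$. For $j<T-b$,
$$\mathbb E[e^{-X/\varepsilon};j\le\tau<j+1]\le\langle1,Q_1^j(U_j-Q_1)U_{j+1}\cdots U_{L-1}1\rangle\le Cd_je^{-\kappa T}.$$
Summing over $j$ gives
$$\limsup_{\varepsilon\to0}\tilde{\mathbb P}_\varepsilon(\tau<T-b)\le Ce^{-cb}.\tag{EC.6}$$

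On $\{\tau\ge T-b\}$, only times after $T-b$ contribute to $X$. For $T>a+b$, the Markov property gives
$$\tilde{\mathbb E}_\varepsilon[\Xi;\tau\ge T-b]=e^{\kappa T}\,\mathbb E\big[\Xi\,(Q_{T-b-a}f_{T,b})(\zeta(a));\tau\ge a\big],$$
where
$$f_{T,b}(z)=\mathbb E_z\exp\Big(-\int_0^\infty\frac{k(T-b+u)}{k(T)}\Delta(u)^+du\Big).$$
The ratio of kernels tends to $e^{b-u}$ and is at most $(1+u)e^{b-u}$. So $f_{T,b}$ converges boundedly to a positive function $f_b$. By Lemma EC.2(1),
$$\tilde{\mathbb E}_\varepsilon[\Xi;\tau\ge T-b]\to\theta_b\,e^{\kappa a}\,\mathbb E[\Xi\varphi(\zeta(a));\tau\ge a],\qquad\theta_b=e^{\kappa b}\langle\varphi^*,f_b\rangle>0.$$
Taking $\Xi=1$ shows that $\theta_b$ is nondecreasing in $b$, and part (1) shows that it is bounded. Let $\theta=\lim_b\theta_b$ and use (EC.6). ∎

**The tilted law of $S$.** Lemma EC.3(1) and Minkowski's inequality give $\tilde{\mathbb E}_\varepsilon(1+S)^4\le C$.

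Let $S_a$ be $S$ evaluated at the truncated path $Z\mathbf 1_{[0,a]}$. Truncation changes $A(s)$ and $A'(s)$ by at most $Ce^{-(a-s)^+}$ in $L^2(\tilde{\mathbb P}_\varepsilon)$. Hence
$$\tilde{\mathbb E}_\varepsilon(S-S_a)^2\le C(1+a)e^{-2a}$$
uniformly in $\varepsilon$. With Lemma EC.3(2), this shows that $\tilde{\mathbb P}_\varepsilon(S\in\cdot)$ converges weakly to a finite measure $\nu$ with a finite fourth moment.

We check that $\nu((0,\infty))>0$. The variable $\underline S=|\int_0^1s(1-s)M(s)ds|$ is at most $CS$. For $m=0$ this is Cauchy–Schwarz. For $m=1$, first substitute $M=A-\dot A$ and integrate by parts.

By Lemma EC.3(2), $\tilde{\mathbb E}_\varepsilon\min(\underline S,1)$ converges. Its limit is positive, because paths that are $C^1$-close to the constant $(1,\dots,1,0)$ on $[0,1]$ have positive probability. Thus $\nu$ is not concentrated at zero.

**Inverting the transform.** We follow Karamata's argument. Let $\mu_\varepsilon$ be $\ell(\varepsilon)^{-1}$ times the law of $(S,X/\varepsilon)$. For $u,t>0$,
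$$\int e^{-uy-tx}\mu_\varepsilon(dy,dx)=\frac{\ell(\varepsilon/t)}{\ell(\varepsilon)}\,\tilde{\mathbb E}_{\varepsilon/t}e^{-uS}\longrightarrow t^{-\kappa}\int e^{-uy}\nu(dy).$$
By the continuity theorem for Laplace transforms, $\mu_\varepsilon$ converges vaguely on $[0,\infty)^2$ to $\nu(dy)\,x^{\kappa-1}dx/\Gamma(\kappa)$.

The function $\ell$ is bounded, nondecreasing and regularly varying at zero with index $\kappa\le1/2$. Potter's bound (Bingham et al. 1987, Theorem 1.5.6) gives $\ell(\varepsilon/t)/\ell(\varepsilon)\le C(1+t^{-3/4})$ for all $t>0$ and small $\varepsilon$. Hence
$$\int\frac{(1+y)^4}{1+x}\,d\mu_\varepsilon=\int_0^\infty e^{-t}\frac{\ell(\varepsilon/t)}{\ell(\varepsilon)}\,\tilde{\mathbb E}_{\varepsilon/t}(1+S)^4\,dt\le C.$$

The continuous function $\Psi(y,x)=\mathbb E(yN-x)^+$ is at most $C(1+y)^3(1+x)^{-2}$. Its ratio to $(1+y)^4/(1+x)$ vanishes at infinity, so we may pass to the limit:
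$$\frac{F(\varepsilon)}{\varepsilon\,\ell(\varepsilon)}=\int\Psi\,d\mu_\varepsilon\longrightarrow\frac{\mathbb E(N^+)^{1+\kappa}}{\Gamma(\kappa+2)}\int y^{1+\kappa}\nu(dy)=:C_F\in(0,\infty).\qquad∎$$

## EC.6. Proof of Proposition 2

Let $\mathcal T=\mathbb E\widetilde{\mathcal T}_0$. We use the following facts from Zhang et al. (2024, Section 3).

- The operator $\mathcal T$ is a $\gamma_0$-contraction for $|\cdot|$, with $\gamma_0<1$.
- For small $y$, $\mathcal T(q^*+y)=q^*+H(y)$ with $H$ positively homogeneous (proof of their Proposition 3). Thus $H$ is also a $\gamma_0$-contraction.
- Start at $q_0=q^*$ and put $y_t=(q_t-q^*)/\sqrt\alpha$. For small $\alpha$, we have $\sup_t\|y_t\|_2\le C$ and $|\mathbb Eq_t-\mathbb Eq^{(\alpha)}|\le Ce^{-c\alpha t}$ (their Corollaries 1 and 2).

With $w_t=\widetilde{\mathcal T}_t(q^*)-q^*$, the recursion becomes
$$y_{t+1}=(1-\alpha)y_t+\alpha H(y_t)+\sqrt\alpha\,w_t+\alpha\psi_t+\alpha\iota_t.$$
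Here $\psi_t$ is a martingale difference with $|\psi_t|\le C|y_t|$, and $\iota_t=\alpha^{-1/2}(\mathcal T(q_t)-q^*)-H(y_t)$. The term $\iota_t$ has norm at most $2|y_t|$ and vanishes when $\sqrt\alpha|y_t|\le c$. Thus $|\iota_t|\le C\sqrt\alpha|y_t|^2$.

Let $W$ be a Brownian motion with the covariance of $w_0$, and let
$$dV=(H(V)-V)\,ds+dW,\qquad V(0)=0.$$
Variation of constants shows that $V$ is bounded in $L^2$, and that two solutions with the same noise approach each other at rate $e^{-(1-\gamma_0)s}$. So $\mathbb EV(s)$ converges exponentially fast to a vector $B$. The samples $\bar y_t=V(\alpha t)$ satisfy
$$\bar y_{t+1}=(1-\alpha)\bar y_t+\alpha H(\bar y_t)+\sqrt\alpha\,w'_t+\alpha\bar\iota_t,\qquad\|\bar\iota_t\|_2\le C\sqrt\alpha,$$
where the $\sqrt\alpha\,w'_t$ are the increments of $W$.

Couple $w$ and $w'$ by (T1) with $L=\lceil\alpha^{-2}\rceil$, and unroll the difference of the two recursions. Summation by parts bounds the contribution of $w-w'$ by $C\sqrt\alpha\log(1/\alpha)$ in $L^1$. By orthogonality, the $\psi_t$ contribute $O(\sqrt\alpha)$; this uses only the marginal law of the chain. The terms $\iota_t$ and $\bar\iota_t$ also contribute $O(\sqrt\alpha)$. Therefore
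$$\max_{t\le L}\mathbb E|y_t-\bar y_t|\le\gamma_0\max_{t\le L}\mathbb E|y_t-\bar y_t|+C\sqrt\alpha\log(1/\alpha).$$
Taking $t=L$ gives $\mathbb Eq^{(\alpha)}=q^*+\sqrt\alpha B+O(\alpha\log(1/\alpha))$. Comparison with (2) shows that $B=\mathbb E[Y]$. ∎

## EC.7. Proof of Theorem 2

By Theorem 1,
$$b(\alpha):=\mathbb Eq^{(\alpha)}(\mathsf o)-B_1\sqrt\alpha\sim B_2\alpha^\beta\log^{-\kappa}(1/\alpha).$$
Let $w=\nabla\mathcal R(x^0)$. Equivariance gives $\sum_jw_j=1$. By equivariance and Taylor's formula, the output of the rule is
$$B_1\mathcal R(x^0)\sqrt\alpha+\sum_jw_j\,b(c_j\alpha)+O(\alpha^{2\beta-1/2}).$$
Suppose that this is $O(\alpha^\beta\log^{-J}(1/\alpha))$. Then $\mathcal R(x^0)=0$. Since $2\beta-1/2>\beta$, the middle sum obeys the same bound.

Define $f(u)=e^{\beta u}b(e^{-u})$ for $u\ge1$, and $f(u)=0$ for $u<1$. Put
$$h(u)=\sum_jw_jc_j^\beta f(u-\log c_j).$$
Then $f$ is bounded, $f(u)\sim B_2u^{-\kappa}$, and our supposition gives $|h(u)|\le C(1+u)^{-J}$.

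For $x>0$, the Laplace transforms satisfy
$$\hat h(x)=\Lambda(x)\hat f(x),\qquad\Lambda(x)=\sum_jw_jc_j^{\beta-x}.$$
The numbers $\log c_j$ are distinct and $w\ne0$. By the Vandermonde determinant, $\Lambda$ vanishes at zero to some order $d\in\{0,\dots,J-1\}$. Also $\hat f(x)\sim B_2\Gamma(1-\kappa)x^{\kappa-1}$ as $x\downarrow0$. Hence
$$\hat h(x)\sim C'x^{d-1+\kappa}\quad\text{with }C'\ne0.\tag{EC.7}$$

On the other hand, $|h(u)|\le C(1+u)^{-d-1}$. For $d\ge1$ and $y\ge0$,
$$\Big|e^{-y}-\sum_{i<d}\frac{(-y)^i}{i!}\Big|\le C\min(y^d,y^{d-1}).$$
Integrating against $h$ with $y=xu$ gives
$$\hat h(x)=p(x)+O\big(x^d\log(1/x)\big)$$
for a polynomial $p$ of degree less than $d$. For $d=0$, the same formula holds directly with $p=0$.

If $p\ne0$, then $\hat h$ is asymptotic to a multiple of an integer power of $x$. If $p=0$, then $\hat h(x)=o(x^{d-1+\kappa})$. Since $0<\kappa<1$, both cases contradict (EC.7).

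For the last assertion, use Proposition 1 to choose $n$ with $\kappa_n(\gamma)<2\eta$. ∎

## EC.8. Proof of Theorem 3

By Proposition 1, the set $\mathcal B$ of exponents $1+\kappa_n(\gamma)/2$ below $1+\eta$ is infinite. Our MDP is a disjoint union of finitely many $\mathcal M_{n,0}$ with exponents $\beta_i\in\mathcal B$. We choose components for each case and include them all.

The $i$-th component supplies a function $\varrho_i(\alpha)\sim C_i\alpha^{\beta_i}$ with $C_i>0$. Let $E$ be the left side of the inequality in the theorem, and let $e_i=\sum_jw_j\varrho_i(\alpha_j)$. By the definition of $\varrho$, we have $|e_i|\le2E$.

**Case 1.** Choose $\beta_1<\dots<\beta_J$ in $\mathcal B$, and put $t_l=\alpha_l/\alpha_{l+1}$. Expanding over permutations gives
$$\frac{\det(\alpha_j^{\beta_i})}{\prod_j\alpha_j^{\beta_j}}=\sum_\sigma\operatorname{sgn}(\sigma)\prod_{l<J}t_l^{\,d_l(\sigma)},\qquad d_l(\sigma)=\sum_{j\le l}(\beta_{\sigma(j)}-\beta_j)\ge0.$$
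Here $d_l(\sigma)=0$ exactly when $\sigma$ preserves $\{1,\dots,l\}$.

The right side extends continuously to the compact box $[0,K/(K+1)]^{J-1}$. At each point it is a product of normalized generalized Vandermonde determinants, with blocks separated at the vanishing $t_l$. It is therefore nonzero everywhere, and so bounded away from zero. Each of its $J!$ terms is at most 1 in absolute value.

Thus the determinant of $(\alpha_j^{\beta_i})$ is, in absolute value, at least a constant times its permanent. This property survives scaling the rows, and multiplying the entries by factors close to 1. For small $\alpha_0$ it therefore holds for the positive matrix $R=(\varrho_i(\alpha_j))$.

The product of $R_{ij}$ and the absolute value of its cofactor is at most the permanent of $R$. Cramer's rule then gives $|(R^{-1})_{ji}|\le C/R_{ij}\le C\alpha^{-1-\eta}$. Since $w=R^{-1}e$,
$$1=\sum_jw_j\le C\alpha^{-1-\eta}E.$$

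**Case 2.** Suppose a finite signed measure $\mu$ on $[1,K]$ annihilates $x^\beta$ for every $\beta\in\mathcal B$. The entire function $z\mapsto\int x^z\mu(dx)$ then has infinitely many zeros in a bounded set, so it vanishes identically. In particular, $\mu$ annihilates the constant 1.

By the Hahn–Banach theorem, some finite sum $\sum_ia_ix^{\beta_i}$ with $\beta_i\in\mathcal B$ is within $1/(4K)$ of 1 on $[1,K]$. For small $\alpha$, it follows that
$$\sup_{x\in[1,K]}\Big|\sum_ia_i\frac{\varrho_i(\alpha x)}{\varrho_i(\alpha)}-1\Big|\le\frac1{2K}.$$
Evaluate at $x=\alpha_j/\alpha$, multiply by $w_j$, and sum over $j$. This gives
$$\frac12\le\sum_i\frac{a_ie_i}{\varrho_i(\alpha)}\le C\alpha^{-1-\eta}E.\qquad∎$$
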